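# Randomly perturbed constrained Levenberg–Marquardt methods converge to Brownian motion on the solution set

Claude

*Autonomous unpublished manuscript*

**Abstract** Under an error bound condition, the inexact constrained Levenberg–Marquardt method converges superlinearly to a single solution if the errors in its subproblems stay below a known sharp level. We show that, above this level, the same subproblems can sample a set of non-isolated solutions uniformly. The Jacobian is assumed to be locally Lipschitz continuous, and the constrained error bound is assumed around a compact set of solutions. We use truncated Gaussian perturbations with variance parameter $h$, keep each of them for two steps, and take the regularization parameter $h^\beta$ with $1/2<\beta<3/4$. Let the starting points approach a solution whose tangent cone has maximal dimension. Then, as $h\to0$, the iterates converge in law to reflecting Brownian motion on the corresponding connected component of such solutions. Its equilibrium is the normalized Hausdorff measure. If the component is compact, one run with decreasing $h$ is almost surely equidistributed on it. No rank condition or constraint qualification is needed, and the solution set may have corners and cusps. More steps per perturbation allow any $\beta\in(1/2,1)$, whereas the result fails for $\beta>1$.

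**Keywords** Constrained equation · Levenberg–Marquardt method · Inexactness · Non-isolated solution · Error bound · Reflecting Brownian motion

## 1 Introduction

Let $H:\mathbb R^n\to\mathbb R^m$ have the Jacobian $H'$, and let $\Omega\subseteq\mathbb R^n$ be closed and convex. We are concerned with the constrained equation

$$H(x)=0,\qquad x\in\Omega, \tag{1}$$

whose solution set $X^*$ may contain non-isolated points. At an iterate $s\in\Omega$, an inexact constrained Levenberg–Marquardt method solves

$$\tfrac12\|H(s)+H'(s)(x-s)\|^2+\tfrac12\alpha\|x-s\|^2+\pi^\top(x-s)\to\min_x\quad\text{s.t.}\quad x\in\Omega, \tag{2}$$

with a regularization parameter $\alpha>0$ and a perturbation $\pi\in\mathbb R^n$.

An error bound suffices for local quadratic convergence of the exact method [15,24]. Behling and Fischer [3] proved that $\alpha=\|H(s)\|^\theta$, $\theta\in(0,2]$, gives the order $\min\{1+\theta,2\}$ as long as $\|\pi\|=O(\alpha\|H(s)\|)$. They also showed that this level is sharp. In their example $X^*$ is a circle, and a larger perturbation pushes the iterates along it. Later developments are surveyed in [12], and random models are treated in [5].

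These results concern the approach to a single solution or stationary point. However, if the solutions are non-isolated, as is typical for generalized Nash equilibria [10], the one that is found is an accident of the starting point. One would like to see the set itself. We show that the motion along $X^*$ exhibited in [3] can be used for this purpose, with the same regularity assumptions and the same subproblem.

Let $S$ be a compact set of solutions around which the constrained error bound holds. Call a point of $S$ *regular* if its tangent cone has the largest dimension $d$ that occurs in $S$, and let $D$ be a connected component of the set of regular points. One iteration of our method adds a truncated Gaussian vector with variance parameter $h$ to the iterate, which gives a point $y$. It then performs two steps (2) with $\pi=\alpha(s-y)$ and $\alpha=h^\beta$, $1/2<\beta<3/4$. We prove the following.

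- If the starting points approach a point of $D$ and each iteration counts as time $h$, the iterates converge in law to reflecting Brownian motion on $D$. For large times, the distribution of this process tends to the normalized $d$-dimensional Hausdorff measure on $D$ (Theorem 1).
- If $D$ is compact, there is a fixed schedule $h\downarrow0$ for which the residual tends to zero and the iterates are almost surely equidistributed on $D$ (Theorem 2).

Thus the limit depends on the solution set only, and not on the way $H$ and $\Omega$ describe it. The method uses neither $d$ nor tangent spaces, active sets, second derivatives, or an acceptance test. Two examples indicate what the error bound allows.

*Example 1.* Let $\Omega=[-1,1]\times\mathbb R^2_+$ and $H(x)=x_1^2-x_2-x_3$. Adjusting $x_2$ and $x_3$ gives $\operatorname{dist}[x,X^*]\le|H(x)|$ on $\Omega$. The solution set consists of two surfaces that meet in a cusp at the origin.

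*Example 2.* Let $\Omega=\{x\in\mathbb R^3\mid\|x\|^2+2|x_3|\le1\}$ and $H(x)=x_1^2+x_2^2-1$. Then $\operatorname{dist}[x,X^*]\le\frac32|H(x)|$ on $\Omega$. The solution set is a circle on an edge of $\Omega$, although the kernel of $H'$ is two-dimensional there.

The closest earlier results fall into two groups. Diffusions forced onto a smooth manifold are studied in [16], and projected random walks on the zero set of a map with surjective Jacobian in [8,25,26]. Reflected diffusions and their projection schemes are treated in [6,7,17,20–22] for convex bodies and for full-dimensional domains with an interior cone condition. The assumptions of neither group follow from the error bound, and we know of no sampling result under the error bound alone. Our comparison of paths adapts the monotonicity argument of Tanaka [22], Lions and Sznitman [17], and Saisho [20]. The identification of the limit follows Bass and Hsu [2]. Sampling by means of randomly perturbed least-squares problems also appears, for Bayesian posteriors, in [1].

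Section 2 derives the required geometry of $S$. The method is defined in Sect. 3, where a single iteration is analyzed. The limit process is introduced in Sect. 4, and the convergence results are proved in Sect. 5. Section 6 shows that the regularization parameter cannot be taken of smaller order than every $h^\beta$ with $\beta\le1$, in the sense that the result fails for $\beta>1$.

Norms are Euclidean, and $\mathscr B(z,\rho)$ is the closed ball with center $z$ and radius $\rho$. We write $a\lesssim b$ if $a\le Cb$ with a constant that is independent of $h$ and of the points under consideration.

## 2 Structure of the solution set

The following two assumptions are in force throughout the paper.

**Assumption 1** $H$ is differentiable and $H'$ is locally Lipschitz continuous.

**Assumption 2** The set $S\subseteq X^*$ is nonempty and compact, and there are $w,\delta>0$ such that

$$w\operatorname{dist}[x,S]\le\|H(x)\|\qquad\text{for all }x\in\Omega\text{ with }\operatorname{dist}[x,S]\le\delta .$$

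If $X^*$ is nonempty and bounded and the error bound of [3] holds at every solution, one can take $S=X^*$. Let $L>0$ be a Lipschitz constant of $H'$ on the convex hull of the $\delta$-neighborhood of $S$, and put $c:=L/(2w)$.

For $z\in S$, let $T(z)$ be the Bouligand tangent cone of $S$, $N(z)$ its polar cone, and $V(z)$ its linear hull. The orthogonal projector onto $V(z)$ is $\Pi(z)$, and $\Pi^\perp(z):=I-\Pi(z)$. Note that

$$N(z)+V(z)^\perp=N(z). \tag{3}$$

The first two lemmas are close to known structure results; see [4] for solution sets and [18,19] for sets of positive reach. We prove them in the form needed here.

**Lemma 1** *For all $z,z'\in S$ we have $\operatorname{dist}[z'-z,T(z)]\le c\|z'-z\|^2$.*

*Proof* For $t\in(0,1)$ the point $x_t:=z+t(z'-z)$ belongs to $\Omega$. Since $H(z)=H(z')=0$, we have $\|H(x_t)\|\le\frac L2t\|z'-z\|^2$. For small $t$, Assumption 2 provides $z_t\in S$ with $\|z_t-x_t\|\le ct\|z'-z\|^2$. Any cluster point of $(z_t-z)/t$ as $t\downarrow0$ lies in $T(z)$ and within $c\|z'-z\|^2$ of $z'-z$. □

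By Federer [11, Theorems 4.8 and 4.18], Lemma 1 has the following consequences. The cones $T(z)$ are convex. Every $y$ with $\operatorname{dist}[y,S]\le1/(4c)$ has a unique nearest point $P(y)\in S$, and $P$ is Lipschitz continuous with constant 2 on this set. Moreover, $y-P(y)\in N(P(y))$, and $P(z+\nu)=z$ for $\nu\in N(z)$ with $\|\nu\|\le1/(4c)$.

Lemma 1 also gives, for $z,z'\in S$ and $\nu\in N(z)$,

$$\nu^\top(z'-z)\le c\|\nu\|\|z'-z\|^2,\qquad\|\Pi^\perp(z)(z'-z)\|\le c\|z'-z\|^2. \tag{4}$$

Hence $N$ has a closed graph and, by polarity, $T$ is lower semicontinuous.

Let $d:=\max_{z\in S}\dim V(z)$. We suppose $d\ge1$, since otherwise $S$ is finite. A point $z\in S$ is *regular* if $\dim V(z)=d$. The set $\Sigma$ of all other points of $S$ is compact by lower semicontinuity. It is empty if, for instance, $S$ is convex or a connected manifold with corners. By $\mu$ we denote the $d$-dimensional Hausdorff measure on $S$.

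**Lemma 2** *Every regular point has a neighborhood $U$ in $S$ with the following properties.*

(a) *$U$ is a $d$-dimensional $C^{1,1}$ submanifold with (possibly empty) Lipschitz boundary and tangent spaces $V(z)$, and $\Pi$ is Lipschitz continuous on $U$.*

(b) *There are a unit vector $e$ and $\gamma>0$ such that*

$$\gamma\|\nu\|\le-e^\top\nu+2\|\Pi^\perp(z)\nu\|\qquad\text{for all }z\in U,\ \nu\in N(z). \tag{5}$$

*Proof* Let the point be $0$, and write $V_0:=V(0)$ and $Q:=\Pi(0)$. We first claim that $\|(I-Q)(z-z')\|\le\|Q(z-z')\|$ for $z,z'\in S$ near $0$. Otherwise there are $z_j,z_j'\to0$ in $S$ whose normalized differences converge to some $u\notin V_0$. By Lemma 1 and lower semicontinuity, the cones $T(z_j')$ contain vectors that converge to $u$ and to a basis of $V_0$. This contradicts the maximality of $d$. So $Q$ is a bi-Lipschitz map from a small compact neighborhood of $0$ in $S$ onto a compact set $G\subset V_0$.

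Choose a unit vector $e\in V_0$ and $\gamma\in(0,1]$ with $V_0\cap\mathscr B(e,2\gamma)\subseteq T(0)$. Then $e^\top\nu\le-2\gamma\|\nu\|$ on $N(0)\cap V_0$. Since $N$ has a closed graph,

$$e^\top\nu\le-\gamma\|\nu\|\qquad\text{for }\nu\in N(z)\cap V_0\text{ and }z\in S\text{ near }0. \tag{6}$$

Let $u\in G$ be near $0$, let $e'\in V_0\cap\mathscr B(e,\gamma/2)$, and put $g(t):=\operatorname{dist}[u+te',G]$ for small $t\ge0$. Suppose $g(t)>0$, and let $Qz$ be a point of $G$ nearest to $u+te'$. Then $\nu:=u+te'-Qz\in N(z)\cap V_0$. By (6), the upper right derivative of $g$ at $t$ is at most $\nu^\top e'/\|\nu\|<0$. As $g(0)=0$, it follows that $g$ vanishes. Thus, near $0$, the set $G$ is stable under addition of a truncated cone with nonempty interior in $V_0$. It is therefore either a neighborhood of $0$ in $V_0$ or locally the epigraph of a Lipschitz function.

Fix a basis $e_1,\dots,e_d$ of $V_0$ in $\mathscr B(e,\gamma/2)$. For distinct $z,z'\in S$ near $0$ and $\rho:=\|z-z'\|$, there are $z_i\in S$ with $Qz_i=Qz+\rho e_i$. The vectors $(z_i-z)/\rho$ are bounded and uniformly linearly independent. By (4) they lie within $O(\rho)$ of both $V(z)$ and $V(z')$. Hence $\|\Pi(z)-\Pi(z')\|\lesssim\rho$. Again by (4), the inverse of $Q|_S$ has the derivative $(Q|_{V(z)})^{-1}$ at $Qz$. This proves (a).

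Since $\Pi$ is continuous, the argument for (6) also applies to $N(z)\cap V(z)$. By (3), this cone contains $\Pi(z)\nu$ for every $\nu\in N(z)$. Now (5) follows from the triangle inequality. □

The next lemma will imply that the limit process never reaches $\Sigma$.

**Lemma 3** *We have $\mu(S)<\infty$ and $\mu\{z\in S\mid\operatorname{dist}[z,\Sigma]\le r\}\lesssim r^2$ for small $r>0$.*

*Proof* Let $0<\rho'\le\rho\le1/(8c)$. Consider points $z_i\in S\cap\mathscr B(x,\rho)$ with mutual distances at least $\rho'$ and $\dim V(z_i)\le j$. Choose subspaces $F_i\subseteq V(z_i)^\perp$ of dimension $n-j$ and put

$$A_i:=\{z_i+v+u\mid v\in F_i,\ \|v\|\le\rho,\ u\in F_i^\perp,\ \|u\|\le\rho'/5\}.$$

Since $P(A_i)\subseteq\mathscr B(z_i,2\rho'/5)$, the sets $A_i$ are disjoint. They lie in $\mathscr B(x,3\rho)$ and have volume of order $\rho^{n-j}\rho'^{\,j}$. So there are $O((\rho/\rho')^j)$ points $z_i$.

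For $j=d$ this gives $\mu(S\cap\mathscr B(x,\rho))\lesssim\rho^d$, and thus $\mu(S)<\infty$. For $j=d-1$ it shows that the $r$-neighborhood of $\Sigma$ is covered by $O(r^{1-d})$ balls $\mathscr B(z,2r)$ with $z\in\Sigma$. By (4), each set $S\cap\mathscr B(z,2r)$ lies within $4cr^2$ of a disk of radius $2r$ and dimension at most $d-1$. It is therefore covered by $O(r^{1-d})$ balls of radius $O(r^2)$. The total measure is $O(r^{1-d}\,r^{1-d}\,r^{2d})=O(r^2)$. □

## 3 Subproblems and method

The method has a small parameter $h>0$, an exponent $\beta$, and a number $\ell\ge2$ of steps per perturbation. We set

$$\alpha:=h^\beta,\qquad\sigma:=\sqrt h\,\log(1/h),\qquad\kappa:=\sqrt{\alpha\sigma}.$$

For $\pi=\alpha(s-y)$, subproblem (2) is equivalent to

$$\tfrac12\|H(s)+H'(s)(x-s)\|^2+\tfrac12\alpha\|x-y\|^2\to\min_x\quad\text{s.t.}\quad x\in\Omega. \tag{7}$$

Its unique solution is denoted by $x(s,y)$.

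Let $\zeta^0,\zeta^1,\dots$ be independent Gaussian vectors with mean zero and covariance $hI$. Put $b^k:=\zeta^k$ if $\|\zeta^k\|\le\sigma$, and $b^k:=0$ otherwise. Given $x^0\in\Omega$, the iterates are defined by

$$s^0:=x^k,\qquad s^{j+1}:=x(s^j,x^k+b^k)\quad(j=0,\dots,\ell-1),\qquad x^{k+1}:=s^\ell. \tag{8}$$

**Assumption 3** $\ \frac12<\beta<1-2^{-\ell}$.

Under this assumption,

$$\sigma^2=o(\alpha),\qquad\sigma^2=o(\kappa),\qquad\kappa^2=o(h),\qquad\sigma\kappa=o(h)\qquad\text{as }h\to0.$$

We call $x$ *admissible* if $x\in\Omega$ and $\operatorname{dist}[x,S]\le h$. Starting from a point of $\Omega$ sufficiently near $S$, admissible points can be computed by the method of [3].

In the next two lemmas, $x$ is admissible, $\|b\|\le\sigma$, and $y:=x+b$. The point $x^+$ is the result of one iteration (8) with $x^k=x$ and $b^k=b$. The first lemma says that $y-x^+$ is a normal vector of $S$, up to an error $o(h)$.

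**Lemma 4** *Let Assumptions 1–3 hold and let $h$ be small. Then $\|H(x^+)\|+\operatorname{dist}[x^+,S]\lesssim\kappa^2$, so that $x^+$ is admissible. There are $z^+\in S$ and $\nu_0\in N(z^+)$ with*

$$\|x^+-P(y)\|+\|x^+-z^+\|\lesssim\kappa,\qquad\|y-x^+-\nu_0\|\lesssim\sigma\kappa .$$

*Proof* Put $p:=P(y)$. Then $\|y-p\|\le2\sigma$ and $\|x-p\|\le3\sigma$. Consider one step from a point $s\in\Omega$ with $\rho:=\|s-p\|\le3\sigma$, and write

$$u:=x(s,y),\qquad r:=H(s)+H'(s)(u-s),\qquad v:=y-u.$$

Comparing the values of (7) at $u$ and $p$ gives $\|v\|^2\lesssim\sigma^4/\alpha+\sigma^2\lesssim\sigma^2$. Hence Assumption 2 applies at $u$, and

$$w\operatorname{dist}[u,S]\le\|H(u)\|\le\|r\|+\tfrac L2\|u-s\|^2. \tag{9}$$

For every $z\in S$, the optimality condition of (7) and Taylor's formula yield

$$\alpha v^\top(z-u)\le r^\top H'(s)(z-u)\le\tfrac L2\|r\|\|z-s\|^2-\|r\|^2. \tag{10}$$

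Since $y-p\in N(p)$, we obtain from (4) and (9) that

$$(y-p)^\top(u-p)\le2\sigma\big(\operatorname{dist}[u,S]+c\|P(u)-p\|^2\big)\lesssim\sigma\big(\|r\|+\rho^2+\|u-p\|^2\big).$$

Take $z=p$ in (10), insert $v=(y-p)+(p-u)$, and absorb the term $\sigma\|u-p\|^2$. This gives

$$\|u-p\|^2+\|r\|^2/\alpha\lesssim\|r\|(\rho^2/\alpha+\sigma)+\sigma\rho^2 .$$

By Young's inequality,

$$\|u-p\|^2+\|r\|^2/\alpha\lesssim\rho^4/\alpha+\alpha\sigma^2. \tag{11}$$

In particular $\|u-p\|=o(\sigma)$, so (11) applies to all $\ell$ steps. The numbers $t_j:=\|s^j-p\|/\sqrt\alpha$ satisfy $t_{j+1}\lesssim t_j^2+\sigma$. Therefore

$$t_{\ell-1}\lesssim(\sigma^2/\alpha)^{2^{\ell-2}}+\sigma\lesssim\sqrt\sigma,$$

where the last estimate uses $2^\ell(1-\beta)>1$. So the final step starts with $\rho\lesssim\kappa$. For this step, (11) and (9) give

$$\|x^+-p\|\lesssim\kappa,\qquad\|r\|\lesssim\kappa^2=\alpha\sigma,\qquad\|H(x^+)\|+\operatorname{dist}[x^+,S]\lesssim\kappa^2 .$$

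By (10), there is now a constant $C_0>0$ such that $v=y-x^+$ satisfies

$$v^\top(z-x^+)\le C_0\sigma\big(\|z-x^+\|^2+\kappa^2\big)\qquad\text{for all }z\in S. \tag{12}$$

Let $z^+$ maximize $v^\top(z-x^+)-2C_0\sigma\|z-x^+\|^2$ over $z\in S$. The value at $z=P(x^+)$ is at least $-O(\sigma\kappa^2)$. Together with (12), this implies $\|z^+-x^+\|\lesssim\kappa$. By maximality, $\nu_0:=v-4C_0\sigma(z^+-x^+)$ belongs to $N(z^+)$. □

The vector $\nu_0$ contains the normal part of $b$, whose length is of order $\sqrt h$. Near regular points this part can be removed.

**Lemma 5** *Let Assumptions 1–3 hold, let $A\subseteq S\setminus\Sigma$ be compact, and let $h$ be small. Suppose that $P(x)\in A$, and write $\Pi:=\Pi(P(x))$ and $\chi:=\|b\|^2+h$. Then*

$$x^+=x+\Pi b+\xi-\nu+\eta,\qquad\nu\in N(z^+), \tag{13}$$

*where*

$$\|\xi\|+\|\Pi^\perp(z^+)\nu\|\lesssim\chi,\qquad\|\eta\|\lesssim\sigma\kappa,\qquad\|\nu\|+\|z^+-x\|\lesssim\sigma .$$

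*Moreover, $\xi$ changes its sign if $b$ is replaced by $\Pi b-\Pi^\perp b$. In particular, $\xi$ has mean zero if $b$ is distributed like $b^k$.*

*Proof* Let $p^\circ:=P(x+\Pi b)$, $\Pi^\circ:=\Pi(p^\circ)$, and $\Pi^+:=\Pi(z^+)$. The points $x^+$, $z^+$, and $p^\circ$ lie within $O(\sqrt\chi)$ of $P(x)$. By Lemma 2, the projectors $\Pi$, $\Pi^\circ$, and $\Pi^+$ differ by $O(\sqrt\chi)$. With $\eta_0:=y-x^+-\nu_0$ define

$$\begin{aligned}\xi&:=\Pi^\circ\Pi^\perp b,\\ \nu&:=\Pi^+\nu_0+(I-\Pi^+)\big(\Pi b-(x^+-x)\big),\\ \eta&:=(\Pi^+-\Pi^\circ)\Pi^\perp b-\Pi^+\eta_0 .\end{aligned}$$

Applying $\Pi^+$ to $x^+-x=b-\nu_0-\eta_0$ gives the identity in (13), and $\nu\in N(z^+)$ follows from (3).

The vector $\xi=(\Pi^\circ-\Pi)\Pi^\perp b$ has the stated size and symmetry. Likewise, $\|(I-\Pi^+)\Pi b\|\lesssim\chi$. Since $x$ and $x^+$ lie within $h$ of $S$, the second inequality in (4) gives $\|(I-\Pi^+)(x^+-x)\|\lesssim\chi$.

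Finally,

$$y-\xi=p^\circ+\big[(x+\Pi b-p^\circ)+(I-\Pi^\circ)\Pi^\perp b\big],$$

and the bracket is a short vector in $N(p^\circ)$. Thus $P(y-\xi)=p^\circ$ and $\|P(y)-p^\circ\|\le2\|\xi\|\lesssim\sigma^2$. By Lemma 4 we get $\|z^+-p^\circ\|\lesssim\kappa$, and so $\|\eta\|\lesssim\sigma\kappa$. The bound on $\|\nu\|$ follows from (13). □

## 4 The limit process

Let $D$ be a connected component of $S\setminus\Sigma$. By Lemma 2, $D$ is open in $S$ and is a manifold with Lipschitz boundary $\partial D\subset D$. For a continuous function $\varphi:\mathbb R^n\to\mathbb R$ we write

$$\bar\varphi:=\frac1{\mu(D)}\int_D\varphi\,d\mu .$$

For Lipschitz functions with compact support in $D$, which need not vanish on $\partial D$, put

$$\mathcal E(u,v):=\tfrac12\int_D\nabla u^\top\nabla v\,d\mu,$$

where $\nabla$ is the tangential gradient. In the charts of Lemma 2 this form is comparable to the Dirichlet integral on a Lipschitz domain. So it is closable in $L^2(D,\mu)$, and its closure is a regular, strongly local Dirichlet form. The associated $\mu$-symmetric diffusion $(X_t,\mathbb P_x)$ is *reflecting Brownian motion on $D$* [13, Sect. 7.2].

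We use the following standard facts. They hold for $\mu$-almost every starting point.

- (F1) If there are $u_j$ in the domain of $\mathcal E$ with $u_j\to1$ almost everywhere and $\mathcal E(u_j,u_j)\to0$, then $X$ has infinite lifetime [13, Sect. 1.6].
- (F2) Let $u$ be locally Lipschitz continuous, and let $\mathcal E(u,v)=\int vg\,d\varrho$ for all Lipschitz $v$ with compact support. Here $g$ is locally bounded and $\varrho$ is a Radon measure that charges no set of zero capacity. Then $u(X_t)-u(X_0)+\int_0^tg(X)\,dA^\varrho$ is a continuous local martingale with quadratic variation $\int_0^t\|\nabla u(X_\tau)\|^2d\tau$, where $A^\varrho$ is the continuous increasing additive functional of $\varrho$ [13, Sects. 5.2, 5.4, 5.5].
- (F3) If Nash's inequality $\|u\|_2^{2+4/d}\le C(\mathcal E(u,u)+\|u\|_2^2)\|u\|_1^{4/d}$ holds for functions supported in an open set, then the process killed on leaving this set has a bounded transition density at each positive time [9, Sect. 2.4].

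**Lemma 6** *There is a set $D_0\subseteq D$ with $\mu(D\setminus D_0)=0$ such that the following holds for all $x\in D_0$.*

(a) *Under $\mathbb P_x$ the process stays in $D$ for all times. On an extension of the probability space there is an $n$-dimensional Brownian motion $B$ with*

$$X_t=x+M_t-K_t,\qquad M_t=\int_0^t\Pi(X)\,dB,\qquad K_t=\int_0^t\mathbf n\,d|K|. \tag{14}$$

*Here $|K|$ is a continuous increasing additive functional and $\mathbf n_t\in N(X_t)$ is a unit vector. While $X$ is in a given compact subset of $D$, we have $\|\Pi^\perp(X_t)\mathbf n_t\|\,d|K|_t\lesssim dt$.*

(b) *For every relatively compact open set $U\subseteq D$ and rational $t>0$, the measure $\mathbb P_x(X_t\in\cdot\,,\ X_{[0,t]}\subseteq U)$ is at most $C\mu$, where $C$ does not depend on $x$.*

*Proof* If $\Sigma$ is empty, (F1) applies with $u_j=1$. Otherwise put

$$u_r:=\min\Big\{1,\max\Big\{0,\frac{\log(\operatorname{dist}[\cdot,\Sigma]/r^2)}{\log(1/r)}\Big\}\Big\}.$$

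This function has compact support in $D$ and tends to 1 as $r\to0$. Its gradient is supported on $O(\log(1/r))$ dyadic shells around $\Sigma$. By Lemma 3, each shell contributes $O(\log^{-2}(1/r))$ to $\mathcal E(u_r,u_r)$. Thus (F1) shows that the lifetime is infinite.

For $a\in\mathbb R^n$ the tangent field $\Pi(\cdot)a$ is locally Lipschitz continuous. Its tangential divergence has the form $a^\top\mathbf k$ with a locally bounded vector field $\mathbf k$. Differentiating $\Pi^2=\Pi$ gives $\Pi\,(D\Pi)\,\Pi=0$ almost everywhere. So the divergence vanishes at $z$ if $a\in V(z)$, which means $\mathbf k(z)\in V(z)^\perp\subseteq N(z)$. The divergence theorem yields

$$\mathcal E(a^\top(\cdot),v)=\tfrac12\int_{\partial D}v\,a^\top\mathbf c\,d\mathcal H^{d-1}-\tfrac12\int_Dv\,a^\top\mathbf k\,d\mu,$$

where $\mathbf c$ is the outer unit conormal. At almost every $z\in\partial D$ the cone $T(z)$ is a half-space of $V(z)$, and $\mathbf c(z)\in N(z)\cap V(z)$. By the trace theorem, the boundary measure charges no set of zero capacity.

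Now (F2) gives $X=x+M-K$, where $K$ has the asserted properties and $M$ has quadratic covariation $\int\Pi(X)\,dt$. With an independent Brownian motion $B'$, the process $B:=M+\int\Pi^\perp(X)\,dB'$ is a Brownian motion by Lévy's theorem. This proves (a).

Nash's inequality holds on Lipschitz domains and hence, by Lemma 2, on relatively compact open subsets of $D$. Applying (F3) to a countable exhaustion of $D$ gives (b). □

The iterates may start near a point outside $D_0$, for example a corner. We therefore need bounds that are locally uniform in the starting point.

**Lemma 7** *Every $\bar x\in D$ has a neighborhood $U$ in $D$ with the following properties.*

(a) *For all $T,\varepsilon>0$ there are a compact set $A\subseteq D$ and $\Lambda>0$ such that*

$$\mathbb P_x(X_{[0,T]}\subseteq A,\ |K|_T\le\Lambda)\ge1-\varepsilon\qquad\text{for all }x\in U\cap D_0 .$$

(b) *For every continuous $\varphi$, we have $\mathbb E_x\varphi(X_t)\to\bar\varphi$ as $t\to\infty$, uniformly for $x\in U\cap D_0$.*

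*Proof* Choose $\rho>0$ such that $S\cap\mathscr B(\bar x,3\rho)\subseteq D$, inequality (5) holds on this set, and $4c\rho\le\gamma$. Let $U$ be the open ball of radius $\rho$ around $\bar x$ in $D$. For $x\in U\cap D_0$, let $\tau$ be the first time at which $\|X_t-x\|=\rho$. For $t\le\tau$, (5) and (14) give

$$\gamma|K|_t\le\rho+\|M_t\|+Ct .$$

By Itô's formula and (4),

$$\begin{aligned}\|X_t-x\|^2&\le2\int_0^t(X-x)^\top dM+d\cdot t+2c\rho^2|K|_t\\&\le\frac{\rho^2}2+2\int_0^t(X-x)^\top dM+C'(t+\|M_t\|).\end{aligned}$$

By Doob's inequality, the last two terms tend to zero in probability as $t\to0$, uniformly in $x$. So for every $\varepsilon>0$ there is a rational $t_0>0$ such that the event $\{\tau>t_0,\ |K|_{t_0}\le2\rho/\gamma\}$ has probability at least $1-\varepsilon/2$ for all $x\in U\cap D_0$. By Lemma 6(b), the law of $X_{t_0}$ restricted to this event is at most $C_\varepsilon\mu$.

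Almost every path has a compact range in $D$ and a finite value of $|K|$ on $[0,T]$. Since $\mu(D)<\infty$, the Markov property at $t_0$ gives (a). It also gives

$$|\mathbb E_x\varphi(X_{t_0+t})-\bar\varphi|\le\varepsilon\max_S|\varphi|+C_\varepsilon\int_D|\mathbb E_z\varphi(X_t)-\bar\varphi|\,d\mu(z).$$

As $D$ is connected, $\mathcal E(u,u)=0$ only for constant $u$. By the spectral theorem, the last integral tends to zero as $t\to\infty$. This proves (b). □

## 5 Convergence

We compare the iterates with $X$ by driving both with the same noise. That is, we take $\zeta^k:=B_{(k+1)h}-B_{kh}$ with $B$ from (14).

**Lemma 8** *Let Assumptions 1–3 hold, and let admissible starting points $x^0$ tend to $\bar x\in D$ as $h\to0$. For all $T,\lambda,\varepsilon>0$ there is $C>0$ such that, for all $x\in D_0$ in the neighborhood $U$ of Lemma 7,*

$$\limsup_{h\to0}\ \mathbb P_x\Big(\max_{k\le T/h}\|x^k-X_{kh}\|>\lambda\Big)\le2\varepsilon+C\|x-\bar x\|^2 .$$

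*Proof* Take $A$ and $\Lambda$ from Lemma 7(a). By compactness there are $\rho,\gamma>0$ such that, for each $z\in A$, the set $S\cap\mathscr B(z,3\rho)$ lies in $D$ and (5) holds on it with some unit vector $e$. We may assume $\lambda\le\rho$. The constants below may depend on $T$ and $\varepsilon$, but not on $h$ or $x$.

Let $\Delta^k:=x^k-X_{kh}$. Let $\bar k$ be the first index with $X_{kh}\notin A$, or $\|\Delta^k\|>\rho$, or $k=\lfloor T/h\rfloor$. For $k<\bar k$, Lemma 5 applies to $x^k$. We denote its quantities by $\Pi_k,\xi^k,\nu^k,\eta^k,\chi_k$, and $z^k$.

*Step 1: A weighted estimate for $\Delta^k$.* By (13) and (14), $\Delta^{k+1}=\Delta^k+g^k+q^k$ with

$$\begin{aligned}g^k&:=\int_{kh}^{(k+1)h}(\Pi_k-\Pi(X))\,dB+\xi^k,\\ q^k&:=K_{(k+1)h}-K_{kh}-\nu^k+\tilde\eta^k,\end{aligned}$$

where $\tilde\eta^k:=\eta^k+\Pi_k(b^k-\zeta^k)$. The conditional mean of $\|\tilde\eta^k\|$ is $o(h)$, uniformly in $k$. Put

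$$\omega_k:=\sigma+\max_{kh\le t\le(k+1)h}\|X_t-X_{kh}\|,\qquad v_k:=\|\nu^k\|+|K|_{(k+1)h}-|K|_{kh}.$$

Both $\Delta^k$ and $\omega_k$ are bounded. We apply (4) to $\nu^k\in N(z^k)$ and the point $X_{(k+1)h}$, and to $\mathbf n_t\in N(X_t)$ and the point $z^k$. Since $\|z^k-x^{k+1}\|\lesssim\sigma$, this yields

$$2(\Delta^{k+1})^\top q^k\le C_1v_k\big(\|\Delta^{k+1}\|^2+\omega_k\big)+C_1\|\tilde\eta^k\|.$$

Moreover, $\|\Delta^{k+1}\|^2\le\|\Delta^k+g^k\|^2+2(\Delta^{k+1})^\top q^k$. With $a_k:=\min\{1,C_1v_k\}$ we obtain

$$(1-a_k)\|\Delta^{k+1}\|^2\le\|\Delta^k+g^k\|^2+a_k\omega_k+C_1\|\tilde\eta^k\|, \tag{15}$$

which is trivially true if $a_k=1$.

Let $\mathbb E^k$ be the conditional expectation given the past up to time $kh$. By Lemma 5, $\mathbb E^kg^k=0$ and $\|\xi^k\|^2\lesssim\sigma^4\le h\omega_k$. By Lemma 2, $\|\Pi_k-\Pi(X_t)\|\lesssim\|\Delta^k\|+\omega_k$ for $kh\le t\le(k+1)h$. Hence

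$$\mathbb E^k\|\Delta^k+g^k\|^2\le(1+C_2h)\|\Delta^k\|^2+C_2h\,\mathbb E^k\omega_k. \tag{16}$$

Define

$$W_k:=(1+C_2h)^{-k}\prod_{j<k}(1-a_j),\qquad Y_k:=W_k\|\Delta^k\|^2 .$$

For $k<\bar k$, (15) and (16) give $\mathbb E^kY_{k+1}\le Y_k+\mathbb E^kR_k$ with

$$R_k:=W_ka_k\omega_k+C_2h\omega_k+C_1\|\tilde\eta^k\|.$$

We have $\sum_kW_ka_k\le1$ by telescoping. For fixed $x$, the paths of $X$ are continuous, so $\mathbb E_x\max_{k<T/h}\omega_k\to0$. Therefore $\mathbb E_x\sum_{k<\bar k}R_k\to0$ as $h\to0$. The maximal inequality for the nonnegative supermartingale $Y_{\min\{k,\bar k\}}+\mathbb E^k\sum_{k\le j<\bar k}R_j$ gives

$$\limsup_{h\to0}\mathbb P_x\Big(\max_{k\le\bar k}Y_k\ge\lambda'\Big)\le\frac{\|x-\bar x\|^2}{\lambda'}\qquad\text{for all }\lambda'>0. \tag{17}$$

*Step 2: A bound for the normal terms.* Let $\tau_0:=0$, and let $\tau_{j+1}$ be the first time after $\tau_j$ at which $\|X_t-X_{\tau_j}\|=\rho$. During each such interval, either $|K|$ grows by at least $\rho/2$ or $M$ moves by at least $\rho/2$. So the number $J$ of these intervals that meet $[0,T]$ satisfies

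$$J\le1+\frac{2|K|_T}\rho+\frac4{\rho^2}\sum_j\|M_{\min\{\tau_{j+1},T\}}-M_{\min\{\tau_j,T\}}\|^2 .$$

The last sum has expectation at most $dT$.

Suppose that $X_{[0,T]}\subseteq A$. If $k<\bar k$ and $\tau_j\le kh<\tau_{j+1}$, then $z^k\in\mathscr B(X_{\tau_j},3\rho)$. Thus (5) applies to all these $\nu^k$ with the same vector $e$. We sum (5) over these indices and use (13) to express the sum of the $\nu^k$. Adding the results for all $j$ gives

$$\sum_{k<\bar k}\|\nu^k\|\lesssim J\Big(1+\max_{k\le\bar k}\Big\|\sum_{i<k}(\Pi_ib^i+\xi^i)\Big\|\Big)+\sum_{k<\bar k}(\chi_k+\|\eta^k\|).$$

The sum inside the maximum is a martingale with bounded second moment, and the last sum has bounded expectation. Together with Lemma 7(a), this provides $\Lambda'$, independent of $h$ and $x$, such that

$$X_{[0,T]}\subseteq A\quad\text{and}\quad\sum_{k<\bar k}v_k\le\Lambda' \tag{18}$$

hold with probability at least $1-2\varepsilon$.

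*Step 3: Conclusion.* Since $\|\nu^k\|\lesssim\sigma$ and $|K|$ is continuous, the probability that $a_k\le1/2$ for all $k<\bar k$ tends to one. If this event and (18) occur, then

$$W_k\ge W_*:=\exp(-C_2T-2C_1\Lambda')\qquad\text{for }k\le\bar k .$$

In this case the first index $k\le T/h$ with $\|\Delta^k\|>\lambda$, if there is one, satisfies $k\le\bar k$ and $Y_k\ge W_*\lambda^2$. The assertion follows from (17) with $\lambda'=W_*\lambda^2$. □

Let $x_h(\cdot)$ be the piecewise linear path with $x_h(kh)=x^k$.

**Theorem 1** *Let Assumptions 1–3 hold, and let $D$ be a connected component of the set of regular points of $S$. The laws $\mathbb P_x$, $x\in D_0$, of reflecting Brownian motion extend weakly continuously to all $x\in D$, and they are concentrated on paths in $D$. Let the starting points $x^0$ of method (8) be admissible and tend to $\bar x\in D$ as $h\to0$. Then:*

(a) *$\sup_{k\ge1}\|H(x^k)\|=o(h)$. For every $T>0$, the paths $x_h$ converge in law in $C([0,T],\mathbb R^n)$ to $X$ under $\mathbb P_{\bar x}$.*

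(b) *For every continuous $\varphi$, we have $\mathbb E_x\varphi(X_t)\to\bar\varphi$ as $t\to\infty$, uniformly for $x$ in compact subsets of $D$. In particular,*

$$\lim_{t\to\infty}\ \lim_{h\to0}\ \mathbb E\,\varphi\big(x^{\lfloor t/h\rfloor}\big)=\frac1{\mu(D)}\int_D\varphi\,d\mu .$$

*Proof* The residual bound is contained in Lemma 4. Let $\mathbb Q_h$ be the law of $x_h$ on $[0,T]$. It does not depend on the point $x$ used for the coupling. Let $\mathsf d$ be the Prokhorov metric. By Lemma 8 and the continuity of the paths of $X$,

$$\limsup_{h\to0}\mathsf d(\mathbb Q_h,\mathbb P_x)\to0\qquad\text{as }x\to\bar x,\ x\in D_0,$$

and the left-hand side is zero for $x=\bar x$ if $\bar x\in D_0$.

By the triangle inequality and the completeness of $\mathsf d$, the laws $\mathbb P_x$ converge as $x\to\bar x$ in $D_0$. The limit equals $\mathbb P_{\bar x}$ if $\bar x\in D_0$, and it defines $\mathbb P_{\bar x}$ otherwise. Since $D_0$ is dense and $\bar x\in D$ is arbitrary, this is a continuous extension. It also follows that $\mathbb Q_h\to\mathbb P_{\bar x}$.

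The paths with range in a compact set $A$ form a closed set. So Lemma 7(a) shows that $\mathbb P_{\bar x}$ is concentrated on paths in $D$. Part (b) follows from Lemma 7(b) by continuity and compactness. □

If $D$ is compact, the two limits in Theorem 1(b) can be combined in a single run.

**Theorem 2** *Let Assumptions 1–3 hold, let $D$ be compact, and let $h_0>0$ be sufficiently small. Start from $x^0\in\Omega$ with $\operatorname{dist}[x^0,D]\le h_0$. In stage $j=0,1,2,\dots$, perform $4^j$ iterations (8) with $h=h_j:=2^{-j}h_0$. Then $H(x^k)\to0$ and, almost surely,*

$$\lim_{k\to\infty}\frac1k\sum_{i<k}\varphi(x^i)=\frac1{\mu(D)}\int_D\varphi\,d\mu\qquad\text{for all continuous }\varphi .$$

*Proof* Since $\kappa^2=o(h)$, Lemma 4 shows that the last iterate of each stage is admissible for the next one, and that $H(x^k)\to0$. The set $D$ is open and closed in $S$, and the steps have length $O(\sigma)$. Hence $P(x^k)\in D$ for all $k$.

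Fix $\varphi$ and $\varepsilon>0$. By Theorem 1(b) there is $T$ with $|\mathbb E_x\varphi(X_T)-\bar\varphi|\le\varepsilon$ for all $x\in D$. Put $m_j:=\lfloor T/h_j\rfloor$. If $j$ is large and $k$ belongs to stage $j$ but is not among its first $m_j$ indices, then

$$\big|\mathbb E[\varphi(x^k)\mid x^0,\dots,x^{k-m_j}]-\bar\varphi\big|\le2\varepsilon. \tag{19}$$

Otherwise there would be a sequence of admissible starting points violating this bound. A subsequence would converge to a point of $D$, contradicting Theorem 1(a).

Consider the differences between $\varphi(x^k)$ and the conditional expectations in (19). Along each residue class of $k$ modulo $m_j$, they are bounded martingale differences. By Doob's inequality, the largest modulus of their partial sums in stage $j$ has $L^2$-norm $O(\sqrt{m_j4^j})=O(2^{3j/2})$. By Chebyshev's inequality and the Borel–Cantelli lemma, it is almost surely $o(4^j)$.

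Also $m_j=o(4^j)$, and at least $4^{j-1}$ iterations precede stage $j\ge1$. So, almost surely, all cluster points of the averages lie within $2\varepsilon$ of $\bar\varphi$. It remains to let $\varepsilon\to0$ and to let $\varphi$ run through a countable dense set of functions on a compact neighborhood of $D$. □

## 6 Sharpness of the bound on the regularization exponent

With a suitable $\ell$, Assumption 3 admits every $\beta\in(1/2,1)$. We show that Theorem 1 fails for every $\beta>1$ and every $\ell$.

Take the function $H(x):=\|x\|^2-1$ on $\mathbb R^2$ from [3, Sect. 5], but let $\Omega$ be the closed unit disk. Assumptions 1 and 2 hold, and $S=D$ is the unit circle. For $\beta>1$ we have

$$\vartheta:=(\alpha\sigma)^{1/3}=o(\sqrt h).$$

Consider a step $u=x(s,y)$ with $0\le1-\|s\|\le\vartheta$ and $\|s-y\|\le2\sigma$. Its linearized residual $r$ satisfies

$$-r=1-\|u\|^2+\|u-s\|^2\ge(1-\|u\|)+\|u-s\|^2 .$$

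At $s':=s/\|s\|$ the linearized residual is $-(1-\|s\|)^2$. Comparing the values of (7) at $u$ and $s'$ gives

$$r^2\le\vartheta^4+2\alpha\|s'-y\|\|u-s'\|\le7\vartheta^4+6\vartheta^3\|u-s\|.$$

Therefore $\|u-s\|\le3\vartheta$ and, for small $h$, $1-\|u\|\le5\vartheta^2\le\vartheta$.

Let $x^0\in S$. Since $3\ell\vartheta\le\sigma$ for small $h$, these estimates hold for all steps by induction. So each iteration changes the polar angle by $O(\vartheta)$. The reflection in the line through $0$ and $x^k$ preserves the law of $b^k$ and reverses this change. Hence the polar angle is a martingale. Its largest deviation during $T/h$ iterations has second moment $O(T\vartheta^2/h)$, which tends to zero. The paths $x_h$ thus converge to the constant path, and not to Brownian motion on the circle.

## 7 Final remarks

Together with [3], the results describe two uses of the perturbation in (2). Below the level found there, the method converges superlinearly to one solution. With the random perturbations in (8), the same subproblem samples a component of the regular solutions uniformly. Apart from compactness, both results rest on a Lipschitz Jacobian and the constrained error bound. Any iterate of (8) can be refined by the method of [3] to a solution at distance $o(h)$.

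The restrictions should be kept in mind. Theorem 1 concerns one component $D$ and says nothing about starting points that approach $\Sigma$. In Example 1, the limit process stays on the surface on which it starts. Theorem 2 is proved only for compact $D$, and we do not know the long-run distribution of a single run if the closure of $D$ meets $\Sigma$. We have not derived a rate of convergence. It also remains open whether one step per perturbation suffices under Assumptions 1 and 2, and what happens for $\beta\le1/2$ or $\beta=1$.
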